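\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ebar}{\overline{\mathcal{E}}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}

\title{Worst-case approximation by exponential families\\ in the reverse and R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference approximates a distribution $P$ by an element $Q$ of an exponential family, or of its closure, that minimizes $D(Q\|P)$. For $5\le k<N$, the least worst-case error of a $k$-dimensional family on $N$ states is shown to be
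\[
\log\frac{N}{k\log(eN/k)}
\]
up to an absolute additive constant. The logarithm in the denominator is absent for the forward divergence $D(P\|Q)$. The transition between the two cases is determined for R\'enyi divergences of order $\alpha\le\alpha_0<1$, up to a constant depending on $\alpha_0$. One family attains all these bounds. In the reverse divergence, four is the least fixed dimension in which the error can be smaller than $\log N$ by an unbounded amount. The main step is the construction of $N$ points in the plane such that every subset of density $\delta>0$ contains all the points on some line that carries at least $c\log N/\log(2/\delta)$ of them.
\end{abstract}

\section{Introduction}

Let $\Xcal$ be a set of $N$ states. Rauh~\cite{Rauh} asked how small an exponential family on $\Xcal$ can be if it approximates every distribution within a given information divergence. His question belongs to the study of the maximal divergence from a model, begun by Ay~\cite{Ay}; see also~\cite{AH,MRA}. These works measure the error by $D(P\|Q)$, where $P$ is the target and $Q$ belongs to the model, as in maximum likelihood estimation.

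Approximate inference uses the other order of the arguments. If $P$ is proportional to $e^{h}$, then
\[
D(Q\|P)=\log\sum_x e^{h(x)}-\bigl(\Ex_Q h+H(Q)\bigr)
\]
is the error of the variational bound on the log-partition function~\cite{WJ}. The R\'enyi divergences interpolate between the two criteria~\cite{Minka}. The subject of this paper is the following question:
\begin{itemize}
\item How well can a $k$-dimensional exponential family approximate all distributions on $\Xcal$ in these divergences? Can one family be nearly optimal for all of them?
\end{itemize}

\begin{defi}
For $0<\alpha<1$ let
\[
R_\alpha(P,Q)=-\frac{1}{\alpha(1-\alpha)}\log\sum_{x}P(x)^\alpha Q(x)^{1-\alpha}
\]
be the R\'enyi divergence, normalized as in~\cite{LV}. Its limits at the endpoints are $R_0(P,Q)=D(Q\|P)$ and $R_1(P,Q)=D(P\|Q)$. For an exponential family $\Ecal$ with closure $\Ebar$ put
\[
D^\alpha(\Ecal)=\sup_P\min_{Q\in\Ebar}R_\alpha(P,Q),
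\qquad
D^\alpha_{N,k}=\inf_{\dim\Ecal=k}D^\alpha(\Ecal).
\]
Arbitrary reference measures are allowed in the infimum.
\end{defi}

It is proved in~\cite{Rauh} that $\log\frac{N}{k+1}\le D^1_{N,k}\le\log\lceil\frac{N}{k+1}\rceil$. The upper bound comes from partition models. These are of no use for $\alpha=0$, since a partition model with a block of size at least two has infinite error. Nevertheless, for large $N/k$ the best reverse error is smaller than the best forward error.

\begin{thm}\label{thm:main}
Let $5\le k<N$, and put $\mu_\alpha=\alpha+1/\log(eN/k)$.
\begin{enumerate}
\item[(i)] There is a $k$-dimensional exponential family $\Ecal$, containing the uniform distribution, such that
\[
D^\alpha(\Ecal)\le\log\frac{\mu_\alpha N}{k}+C\qquad\text{for all }\alpha\in[0,1].
\]
Moreover, for every $P$ there is $Q\in\Ebar$ with $Q\le \frac{CN}{k\log(eN/k)}\,P$ pointwise. Here $C$ is an absolute constant.
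\item[(ii)] For $0\le\alpha\le\alpha_0<1$, every $k$-dimensional exponential family satisfies
\[
D^\alpha(\Ecal)\ge\log\frac{\mu_\alpha N}{k}-C(\alpha_0).
\]
\end{enumerate}
In particular, $D^0_{N,k}=\log\frac{N}{k\log(eN/k)}+O(1)$, uniformly for $5\le k<N$.
\end{thm}

For example, the mean field family on $n\ge5$ bits has reverse error $(n-1)\log2$ at the uniform distribution on strings of even parity. The best family of the same dimension has worst-case error $n\log 2-2\log n+O(1)$. The pointwise bound in (i) also shows that mixtures with $O(N/\log N)$ parameters approximate all distributions to any fixed accuracy in total variation (Corollary~\ref{cor:mix}).

Some restriction on $k$ is necessary.

\begin{thm}\label{thm:small}
If $k\le1$ and $N\ge3$, then $D^0_{N,k}=\infty$. If $k\in\{2,3\}$ and $N>k$, then $\log(N/6)\le D^0_{N,k}\le\log N$. As $N\to\infty$,
\[
D^0_{N,4}\le\log N-(1-o(1))\log\log\log N .
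\]
\end{thm}

The difficult part of Theorem~\ref{thm:main} is the upper bound. If $P$ is uniform on $S\subseteq\Xcal$, then $D(Q\|P)$ is finite only when $S$ contains the support of $Q$, and this support corresponds to a face of a polytope. Hence every set of states, including sets of small density, has to contain a sufficiently large face. Such polytopes will be obtained from the next theorem. A \emph{trace} of a planar point set $\Gamma$ is a nonempty intersection of $\Gamma$ with a straight line.

\begin{thm}\label{thm:lines}
There is $c>0$ with the following property. For every $N$ there is a set $\Gamma$ of $N$ points in the plane such that every nonempty $S\subseteq\Gamma$ contains a trace of $\Gamma$ of cardinality at least
\[
\frac{c\log N}{\log(2N/|S|)}.
\]
\end{thm}

Up to the constant, this is what a random subset allows: there are at most $N^2$ traces, and a random set of density $\delta$ contains a given one of size $t$ with probability~$\delta^t$.

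The closest earlier work concerns $\eps$-nets for lines. Alon~\cite{Alon} proved that such nets can require superlinear size. Balogh and Solymosi~\cite{BSo} and Balogh and Samotij~\cite{BSa} improved his bound using random subsets of grids, which are also the starting point here. Hoshen and Samotij~\cite{HS} recently obtained the optimal bound $\Omega(\eps^{-1}\log\eps^{-1})$. That bound follows from the case $|S|\ge N/2$ of Theorem~\ref{thm:lines}, and no novelty is claimed for this consequence. Theorem~\ref{thm:main} needs more, namely one configuration that works at all densities. The proof below does not use~\cite{HS}. For polytopes, Dobbins and Lee~\cite{DL} showed that in each dimension at least five almost all vertices may be needed to meet all facets.

Section~\ref{sec:prelim} fixes notation and provides a conditioning lemma. Section~\ref{sec:hyper} studies random subsets of linear hypergraphs, and Section~\ref{sec:lines} deduces Theorem~\ref{thm:lines}. Theorems~\ref{thm:main} and~\ref{thm:small} are proved in Sections~\ref{sec:opt} and~\ref{sec:small}.

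\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $[n]=\{1,\dots,n\}$. A \emph{$p$-random} subset contains each element independently with probability~$p$. For a function $f$ and a set $A$ write $f(A)=\sum_{v\in A}f(v)$.

\subsection{Exponential families and facial sets}

An exponential family $\Ecal$ consists of the distributions proportional to $\nu e^{\vartheta}$, where $\nu$ is a strictly positive reference measure and $\vartheta$ ranges over a linear space $\Tcal\subseteq\Rb^\Xcal$ containing the constants. Its dimension is $\dim\Tcal-1$. Enlarging $\Tcal$ enlarges $\Ecal$, so for upper bounds it suffices to construct families of dimension at most~$k$.

A nonempty set $F\subseteq\Xcal$ is \emph{facial} if it is the zero set of a nonnegative function $g\in\Tcal$. Equivalently, $F$ is the preimage of a face of the convex hull of the sufficient statistics. The support of every $Q\in\Ebar$ is facial~\cite{RKA}. Conversely, if $F$ is facial and $Q\in\Ecal$, then $Q(\cdot\,|F)\in\Ebar$: replace $\vartheta$ by $\vartheta-\lambda g$ and let $\lambda\to\infty$. In particular, if $\Ecal$ contains the uniform distribution $U$, then $\Ebar$ contains the uniform distribution $U_F$ on each facial set.

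Two elementary bounds will be used, valid for $\alpha\in[0,1]$ with $0\cdot\infty=0$:
\begin{equation}\label{eq:elem}
\alpha R_\alpha(P,Q)\le D(P\|Q),
\qquad
(1-\alpha)R_\alpha(P,Q)\le-\log\gamma\quad\text{if }\gamma Q\le P .
\end{equation}
The first is Jensen's inequality, and the second follows by substitution.

\subsection{Conditioning on random coordinates}

\begin{defi}
Let $n\ge2$ and $d\ge1$. An \emph{$(n,d)$-system} is a hypergraph on a finite nonempty set $V$ in which every edge has $n$ vertices, two edges share at most one vertex, and every vertex has degree between $d$ and~$3d$.
\end{defi}

Throughout, $\bl$ is a uniformly random edge and $\bv$ a uniformly random vertex of~$\bl$. This pair is independent of all other random variables. For every $v\in V$,
\[
\frac1{3|V|}\le\Pr(\bv=v)\le\frac3{|V|}.
\]

Let $\xi=(\xi_v)_{v\in V}$ be random variables with values in $\{0,1,2\}$, and let $W\subseteq V$ be $\eta$-random and independent of~$\xi$. Call $Z=(W,\xi_W)$ an \emph{$\eta$-sample} of~$\xi$. For $A\subseteq V$ let $\Delta_A$ be the total variation distance between the conditional law of $\xi_A$ given $Z$ and the product of its marginals. For an edge $\ell$ put
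\[
\Delta_m(\ell)=\sum_{A\subseteq\ell,\ |A|\le m}\Delta_A .
\]

Part (i) of the next lemma is a version of the pinning lemma~\cite{Montanari,RT}. Kozma and Samotij~\cite{KS} used such conditioning to study random subsets of hypergraphs. Part (iii) is the inclusion--exclusion argument for limited independence, as in~\cite{EGLNV}.

\begin{lemma}\label{lem:pin}
In an $(n,d)$-system let $Z$ be an $\eta$-sample of $\xi$, where $0<\eta\le1/100$.
\begin{enumerate}
\item[(i)] For every integer $m\ge\eta n$, $\;\Ex\Delta_m(\bl)\le\eta^{-2m}d^{-1/4}$.
\item[(ii)] Let $X\subseteq V$ be a $p$-random set on the same probability space, and let $x_v=\Pr(v\in X\mid Z)$. Then $\Pr(x_\bv\ge p+\tau)\le2\sqrt\eta/\tau^2$ for all $\tau>0$.
\item[(iii)] Fix a value of $Z$, an edge $\ell$ and $A\subseteq\ell$. For $v\in\ell$ let $E_v$ be an event determined by $\xi_v$, with conditional probability~$q_v$. Let $r>0$ be an even integer with $\sum_{v\in\ell\setminus A}q_v\le r/8$. Then the conditional probability that $E_v$ occurs exactly for $v\in A$ is at least
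\[
\prod_{v\in A}q_v\,\Bigl(\prod_{v\in\ell\setminus A}(1-q_v)-e^{-r}\Bigr)-\Delta_{|A|+r}(\ell).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $v$ and disjoint sets $A_1,\dots,A_h\subseteq V\setminus\{v\}$ of size at most $m$, where $h\ge d$. For $T\subseteq V$ put $\varphi(T)=H(\xi_v\mid\xi_T)\in[0,\log3]$. The variables $\chi_i=\eta^{-|A_i|}\one_{A_i\subseteq W}-1$ are independent and centered, with variance at most~$\eta^{-m}$. The law of $W\cup A_i$ is the law of $W$ conditioned on $A_i\subseteq W$. Hence
\[
I(\xi_v;\xi_{A_i}\mid Z)=\Ex\varphi(W)-\Ex\varphi(W\cup A_i)=-\operatorname{Cov}(\varphi(W),\chi_i).
\]
By the Cauchy--Schwarz inequality, the average over $i$ is at most $(\eta^md)^{-1/2}$.

Let $2\le j\le\min(m,n)$. For each edge $\ell$ through $v$ choose a uniformly random $(j-1)$-subset of $\ell\setminus\{v\}$. These subsets are disjoint, so the estimate applies to them. Averaging over $v$ with the law of $\bv$ shows that a uniformly random $j$-subset $A$ of $\bl$ satisfies
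\[
\Ex\sum_{v\in A}I(\xi_v;\xi_{A\setminus\{v\}}\mid Z)\le m(\eta^md)^{-1/2}.
\]
By the chain rule, the sum bounds the conditional multi-information $\sum_{v\in A}H(\xi_v|Z)-H(\xi_A|Z)$. The inequalities of Pinsker and Jensen give $\Ex\Delta_A\le\sqrt m\,(\eta^md)^{-1/4}$. An edge has at most $\eta^{-m}(1+\eta)^n\le(e/\eta)^m$ subsets of size at most~$m$. The claim follows from $\sqrt m\le2^m$ and $2e\le\eta^{-3/4}$.

(ii) By Pinsker's inequality and the independence of the coordinates of $X$,
\[
2\sum_v\Ex(x_v-p)^2\le\sum_vI(\one_{v\in X};Z)\le I(X;Z)\le H(Z)\le|V|\,\eta\log\frac{3e}{\eta}\le|V|\sqrt\eta .
\]
Thus $\Ex(x_\bv-p)^2\le\frac32\sqrt\eta$, and Markov's inequality applies.

(iii) Apply inclusion--exclusion to the events $E_v$ with $v\in\ell\setminus A$, inside the event $\bigcap_{v\in A}E_v$. Truncation after order $r-1$ gives a lower bound. Replacing each probability by the product of its marginals changes this bound by at most $\Delta_{|A|+r}(\ell)$. For independent events, truncation after order $r$ gives an upper bound. The terms of order $r$, divided by $\prod_{v\in A}q_v$, sum to at most $(r/8)^r/r!\le e^{-r}$.
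\end{proof}

\section{Random subsets of linear hypergraphs}\label{sec:hyper}

The result of this section is the following proposition. For fixed $p$ it requires a degree that is only exponential in~$t$. This is the source of the factor $\log N$ in Theorem~\ref{thm:lines}.

\begin{prop}\label{prop:hyper}
There is $p_0>0$ such that the following holds for $0<p\le p_0$. Consider an $(n,d)$-system on $V$, where $t=pn$ is a positive integer and $d\ge p^{-7000t}$. Let $X\subseteq V$ be $p$-random. With probability at least $1-18\sqrt p$, for every $S\subseteq X$ with $|S|\ge p^{3/2}|V|$ there is an edge $\ell$ such that
\[
\ell\cap X\subseteq S\qquad\text{and}\qquad|\ell\cap X|=t .
\]
\end{prop}

After conditioning on a sample, the vertices of a typical edge are almost independent. The obstacle is the set $B$ of vertices that the sample reveals as likely members of~$X$. This set is small, but a set of density $1/n$ can already meet every edge. The next lemma shows that $B$ does not do so. Its proof takes a much sparser sample, which replaces $B$ by a much smaller set, and repeats this step until a union bound applies.

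\begin{lemma}\label{lem:avoid}
There is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ in every $(n,d)$-system with $d\ge e^{\eps n}$. Let $X$ be $p$-random, where $a:=p+\frac14+3\eps\le1$. Let $Z$ be a random variable with finitely many values that determines a set $B\subseteq V$ and a function $f:V\to[0,1]$. Assume that
\begin{enumerate}
\item[(a)] $\Pr(v\in X\mid Z)\ge a$ whenever $v\in B$;
\item[(b)] $\Pr(\bv\in B)\le\eps^4$.
\end{enumerate}
Then, with $\bar f=\Ex f(\bv)$,
\[
\Phi:=\Ex\bigl[\one_{\bl\cap B=\emptyset}\,e^{-f(\bl)}\bigr]\ge e^{-n(\bar f+8\eps)}.
\]
\end{lemma}

\begin{proof}
Choose $\eps_0\le1/32$ so that $2184\,\eps\log(1/\eps)+3\eps\le1/4$ for all $\eps\le\eps_0$.

Suppose first that $n\eps^3<1$. Then $u:=\Pr(\bl\cap B\ne\emptyset)\le n\eps^4<\eps$. Jensen's inequality, conditionally on $\bl\cap B=\emptyset$, gives
\[
\Phi\ge(1-u)e^{-n\bar f/(1-u)}\ge e^{-2u-n\bar f-2un}\ge e^{-n(\bar f+4\eps)}.
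\]
Repeatedly replacing $\eps$ by $\eps^5$ leads to this case and preserves $d\ge e^{\eps n}$. By induction, we may therefore assume that $n\eps^3\ge1$ and that the lemma holds in the given system with $\eps'=\eps^5$, for all admissible $X,Z,B,f$.

\emph{Step 1: a sparse random set.} Put $\theta=\eps^2$. Using fresh randomness, let $R$ contain each $v$ independently with probability $\theta f(v)$, and let $Y=B\cup R$. Since $z\mapsto z^\theta$ is concave,
\begin{equation}\label{eq:thin}
\Pr(\bl\cap Y=\emptyset)\le\Ex\bigl[\one_{\bl\cap B=\emptyset}\,e^{-\theta f(\bl)}\bigr]\le\Phi^\theta .
\end{equation}
Let $\eta=\eps^{42}$, and let $Z'=(W,Y\cap W)$ be an $\eta$-sample of $\one_Y$, with $W$ independent of everything so far. Then $X$ and $Z'$ are conditionally independent given~$Z$. Put
\[
q_v=\Pr(v\in Y\mid Z'),\qquad b_v=\Pr(v\in B\mid Z').
\]
If $v\notin W$, then $\Pr(v\in R\mid Z,Z')=\theta f(v)\le\theta$, and so
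\begin{equation}\label{eq:qb}
q_v\le b_v+\theta(1-b_v).
\end{equation}

\emph{Step 2: the induction hypothesis.} Define
\[
X'=X\cup W,\qquad B'=W\cup\{v:q_v>1-\eps\}.
\]
Let $f'(v)=-\eps\log(1-q_v)$ for $v\notin B'$, and let $f'=0$ on~$B'$. Then $0\le f'\le1$, and $X'$ is $p'$-random with $p'\le p+\eta$. The new threshold satisfies
\[
a':=p'+\tfrac14+3\eps'\le a-2\eps\le1.
\]
If $v\in B'\setminus W$, then~\eqref{eq:qb} gives $b_v\ge1-2\eps$. By (a) and conditional independence,
\[
\Pr(v\in X'\mid Z')\ge\Ex[\Pr(v\in X\mid Z)\mid Z']\ge ab_v\ge a'.
\]
For $v\in W$ this probability is one. Thus (a) holds for the new data. Lemma~\ref{lem:pin}(ii), with $\tau=1/4$, now gives $\Pr(\bv\in B')\le32\eps^{21}\le\eps'^4$, which is~(b).

For $v\notin B'$ we have $-\log(1-q_v)\le q_v+q_v^2/\eps$, and $q_v^2\le2b_v+2\theta^2$ by~\eqref{eq:qb}. Since $\Ex b_\bv\le\eps^4$ and $\Ex q_\bv\le\eps^4+\theta\bar f$, it follows that
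\[
\eps^{-1}\Ex f'(\bv)\le\theta\bar f+5\eps^3 .
\]
The convexity of $z\mapsto z^{1/\eps}$ and the induction hypothesis yield
\begin{equation}\label{eq:Psi}
\Ex\prod_{v\in\bl}(1-q_v)
\ge\Bigl(\Ex\bigl[\one_{\bl\cap B'=\emptyset}\,e^{-f'(\bl)}\bigr]\Bigr)^{1/\eps}
\ge e^{-n(\theta\bar f+6\eps^3)}=:\Psi .
\end{equation}
Note that $\Psi\ge e^{-2\theta n}$ and $\theta n\ge1/\eps\ge32$.

\emph{Step 3: comparison with independent vertices.} Choose an even integer $r$ with $24\theta n\le r\le26\theta n$. Every edge satisfies
\[
\Pr(\ell\cap Y=\emptyset\mid Z')\ge\prod_{v\in\ell}(1-q_v)-e^{-r/8}-\Delta_r(\ell).
\]
Indeed, if $\sum_{v\in\ell}q_v\le r/8$, this follows from Lemma~\ref{lem:pin}(iii) with $A=\emptyset$. Otherwise the right side is negative. We have $e^{-r/8}\le e^{-3\theta n}$, and Lemma~\ref{lem:pin}(i) gives
\[
\Ex\Delta_r(\bl)\le\exp\bigl(2184\,\theta n\log(1/\eps)-\eps n/4\bigr)\le e^{-3\theta n}.
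\]
Together with~\eqref{eq:thin}, \eqref{eq:Psi} and $n\eps^3\ge1$, this shows that
\[
\Phi^\theta\ge\Psi-2e^{-3\theta n}\ge\Psi/2\ge e^{-n(\theta\bar f+7\eps^3)}.
\]
Hence $\Phi\ge e^{-n(\bar f+7\eps)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
All estimates below hold when $p$ is less than an absolute constant. Suppose that the conclusion fails with probability greater than $18\sqrt p$. Let $S=S(X)$ be a set that violates it if there is one, and let $S=\emptyset$ otherwise. Then $\Pr(\bv\in S)\ge6p^2$, and no edge ever satisfies both $\ell\cap X\subseteq S$ and $|\ell\cap X|=t$.

Put $\eps=p^3$ and $\eta=p^{30}$, and let $Z$ be an $\eta$-sample of $\xi=\one_X+\one_S$. Write $x_v=\Pr(v\in X\mid Z)$ and $s_v=\Pr(v\in S\mid Z)$, and define
\[
B=\{v:x_v\ge\tfrac12\},\qquad L=\{v:x_v\ge2p\},\qquad G=\{v:s_v\ge p^2\}.
\]
Then $B\subseteq L$, and Lemma~\ref{lem:pin}(ii) gives $\Pr(\bv\in L)\le2p^{13}\le\eps^4$. From $s_v\le p^2+2p\one_G(v)+\one_L(v)$ and $\Ex s_\bv\ge6p^2$ we get $\Pr(\bv\in G)\ge2p$.

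Lemma~\ref{lem:avoid} applies to $B$ and $f=\frac12(\one_L+p\one_{V\setminus G})$, and
\[
\bar f+8\eps\le\tfrac12(p^{12}+p-2p^2)+8p^3\le\tfrac12p-\tfrac34p^2 .
\]
Call an edge $\ell$ \emph{good} if $\ell\cap B=\emptyset$ and $f(\ell)\le n(p-p^2)/2$. The other edges contribute at most $e^{-t/2+pt/2}$ to~$\Phi$. Therefore
\begin{equation}\label{eq:good}
\Pr(\bl\text{ is good})\ge e^{-t/2}\bigl(e^{3pt/4}-e^{pt/2}\bigr)\ge\tfrac p4e^{-t/2}\ge p^{2t}.
\end{equation}

A good edge satisfies $|\ell\cap L|+p^2n\le p|\ell\cap G|$. Hence $|\ell\cap G|\ge t$ and $|\ell\cap L|\le t$. All its vertices have $x_v<1/2$, so
\[
\sum_{v\in\ell}x_v\le2pn+t/2\le3t,\qquad\prod_{v\in\ell}(1-x_v)\ge e^{-6t}.
\]
Choose $A\subseteq\ell\cap G$ of size~$t$. Apply Lemma~\ref{lem:pin}(iii) with $r=24t$, taking $E_v=\{v\in S\}$ for $v\in A$ and $E_v=\{v\in X\}$ for $v\in\ell\setminus A$. The event in that lemma is $\ell\cap X=A\subseteq S$, which is impossible. Consequently
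\[
\Delta_{25t}(\ell)\ge p^{2t}(e^{-6t}-e^{-24t})\ge p^{3t}
\]
for every good edge. By~\eqref{eq:good} and Lemma~\ref{lem:pin}(i),
\[
p^{5t}\le\Ex\Delta_{25t}(\bl)\le p^{-1500t}d^{-1/4}\le p^{250t},
\]
a contradiction.
\end{proof}

\section{Planar point sets}\label{sec:lines}

The set $\Gamma$ will be part of a random subset of a grid. Different densities of $S$ are handled by lines of different lengths.

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
Every point of a finite set is a trace. After decreasing $c$, we may therefore assume that $N$ is large. Fix a power $q$ of $1/2$ with $q\le\min(p_0,10^{-4})$. Let $T=2^J$ be the largest power of two with $q^{-T}\le N^{1/8000}$, and put
\[
\rho=q^T,\qquad w=T/\rho,\qquad h=2w\rho^{-7000},\qquad M=\lceil4N/T\rceil .
\]
Then $T$ is of order $\log N$, and $1/\rho\ge N^{1/16000}$. Since $w\le\rho^{-2}$, we also have $4hw^2\le N$ and $4hw<M$. Let $X$ be a $\rho$-random subset of
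\[
\Omega=\{0,\dots,w-1\}\times\{0,\dots,M-1\}.
\]
Its expected size $TM$ lies between $4N$ and~$5N$.

For $0\le i\le J$ put $t_i=T/2^i$, $w_i=w/2^i$ and $p_i=q^{2^i}$, so that $p_i^{t_i}=\rho$. A \emph{cyclic line of type $i$} is a set
\[
\{(x+2^iu,\ (y+bu)\bmod M):0\le u<w_i\},
\]
where all parameters are integers, $0\le x<2^i$, and $b$ is odd with $0<b<2h$. Every point of $\Omega$ lies on exactly $h$ cyclic lines of type~$i$. Two of them share at most one point, because $2hw<M$.

Fix $i$. Generate $X$ as a $p_i$-random subset of a $(\rho/p_i)$-random set $V\subseteq\Omega$. Let $n=t_i/p_i$, so that $\rho/p_i=n/w_i$. Take as edges those intersections of $V$ with cyclic lines of type $i$ that have exactly $n$ points. Given $v\in V$, the degree of $v$ is binomial with parameters $h$ and
\[
\kappa=\Pr\bigl(\operatorname{Bin}(w_i-1,n/w_i)=n-1\bigr).
\]
Since $n-1$ is a mode of the last distribution, $\kappa\ge1/w$. Thus
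\[
d:=h\kappa/2\ge\rho^{-7000}=p_i^{-7000t_i}.
\]
By Chernoff's bound and a union bound, with probability at least $1-1/N$ we obtain an $(n,d)$-system with $|V|\le10N/p_i$. In that case $p_i^{3/2}|V|\le p_i^{1/4}N$. By Proposition~\ref{prop:hyper}, the following property of $X$ fails with probability at most $18\sqrt{p_i}+1/N$:
\begin{itemize}
\item[$(*_i)$] For every $S\subseteq X$ with $|S|\ge p_i^{1/4}N$ there is a cyclic line $\ell$ of type $i$ with $\ell\cap X\subseteq S$ and $|\ell\cap X|=t_i$.
\end{itemize}
These probabilities sum to less than $1/2$. Hence we can fix $X$ with $|X|\ge2N$ that satisfies $(*_i)$ for all~$i$.

At most $4hw^2\le N$ points of $\Omega$ have their second coordinate outside $[2hw,M-2hw)$. Let $\Gamma$ consist of $N$ points of $X$ whose second coordinate lies in this interval. A cyclic line through a point of $\Gamma$ does not wrap around. Since $\gcd(2^i,b)=1$, it is the full intersection of $\Omega$ with a straight line. For $S\subseteq\Gamma$, the set $\ell\cap X$ in $(*_i)$ is therefore a trace of~$\Gamma$.

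Finally, let $\emptyset\ne S\subseteq\Gamma$ and $z=\log(2N/|S|)$. If $z\le T$, choose the least $i\ge0$ with $2^i\ge z$. Then $2^i\le2z$ and $|S|\ge e^{-z}N\ge p_i^{1/4}N$, so $S$ contains a trace of size $t_i\ge T/(2z)$. If $z>T$, a single point satisfies the same bound.
\end{proof}

\section{Nearly optimal exponential families}\label{sec:opt}

Throughout this section $\beta=1-\alpha$.

\subsection{The construction}

Let $5\le k<N$. Put $s=\max\{1,\lfloor(k-4)/5\rfloor\}$ and $K=N/s$, so that $k/13\le s\le k$. The construction combines Theorem~\ref{thm:lines} with the partition models of~\cite{Rauh} and two standard devices: the moment curve, and the quadratic lift that turns lines into faces.

\begin{lemma}\label{lem:family}
There are absolute constants $c_1>0$ and $K_0\ge e^2$, and a $k$-dimensional exponential family $\Ecal$ with uniform reference measure, such that:
\begin{enumerate}
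\item[(a)] for some partition of $\Xcal$ into blocks of size at most $\lceil K\rceil$, $\Ebar$ contains all distributions that are constant on the blocks;
\item[(b)] $\Ebar$ contains all distributions supported on at most $s$ states;
\item[(c)] if $K\ge K_0$, every set of $j\ge4NK^{-1/4}$ states contains a facial set of size at least $c_1s\log K/\log(8N/j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s=1$, identify $\Xcal$ with the set in Theorem~\ref{thm:lines}, and let $\Tcal$ consist of the polynomials of degree at most two. The dimension is at most five. Every trace is facial, being the zero set of the square of an affine function. This gives (b) and (c), and (a) holds with one block.

Let $s\ge2$. Take the set $\Gamma$ of Theorem~\ref{thm:lines} with $M=\lfloor K^{1/4}\rfloor$ points. Put $m=\lceil N/M\rceil$, so that $N\le Mm\le2N$. Identify $\Xcal$ with a subset of $\Gamma\times[m]$, with coordinates $(z,y)$. Fix an injection $\iota:\Xcal\to\Rb$ and a partition into $s$ blocks of size at most $\lceil K\rceil$. Let $\Tcal$ be spanned by the indicators of the blocks, the polynomials of degree at most two in $z$, and the polynomials of degree at most $2s$ in $y$ alone or in $\iota$ alone. The family has dimension at most $(s-1)+5+4s\le k$, and (a) holds.

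A nonempty set $F$ with $|F|\le s$ is the zero set of $\prod_{x\in F}(\iota-\iota(x))^2$. By interpolation, every function on $F$ extends to an element of~$\Tcal$. This proves~(b).

For (c), let $S\subseteq\Xcal$ have $j$ elements, and put $\delta=j/(2N)$. At least $\delta m/2$ of the fibers $S_y=\{z:(z,y)\in S\}$ have size at least $\delta M/2$. Each of them contains a trace of size at least $c\log M/\log(8N/j)$. There are at most $M^2$ traces. Hence one such trace $F$ lies in at least
\[
\frac{\delta m}{2M^2}\ge\frac{j}{4M^3}\ge s
\]
fibers. Let $B$ be a set of $s$ of their indices, and let $g$ be an affine function whose zero set in $\Gamma$ is~$F$. Then $F\times B\subseteq S$ is the zero set of $g(z)^2+\prod_{b\in B}(y-b)^2\in\Tcal$. Since $\log M\ge\frac15\log K$ for large $K$, this proves~(c).
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
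Take the family of Lemma~\ref{lem:family}. Fix $P$, and number the states so that $P_1\ge\dots\ge P_N$. Let $R=\min_{Q\in\Ebar}R_\alpha(P,Q)$, and let $\gamma$ be the largest number such that $\gamma Q\le P$ for some $Q\in\Ebar$. Put $\sigma=P_1+\dots+P_s$. By (b), $\gamma\ge\sigma\ge1/K$.

\emph{A bound for all $\alpha$.} Let $\tilde P$ be obtained by averaging $P$ over the blocks in (a), and let $Q=(\tilde P+U)/2\in\Ebar$. Then $P_j\le4KQ_j$ for all~$j$. For $j>s$ we have the stronger bound $P_j\le\sigma/s\le4K\sigma Q_j$. Hence
\[
D(P\|Q)\le\log(4K)+(1-\sigma)\log\sigma\le\log(6K\sigma).
\]
By~\eqref{eq:elem}, $\alpha R\le\log(6K\sigma)$ and $\beta R\le-\log\sigma$. Adding gives $R\le\log(6K)$. This settles the divergence bound for $\alpha\ge1/2$. Together with $\gamma\ge1/K$, it settles all claims for $K\le K_0$.

\emph{Small $\alpha$.} Assume $K\ge K_0$ and $\alpha\le1/2$. Put $\mu=\alpha+1/\log K$, which is within an absolute factor of~$\mu_\alpha$. With $C_1=\max(4,1/c_1)$ we claim that
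\begin{equation}\label{eq:profile}
NP_j\le C_1\gamma\,\frac{K}{\log K}\log\frac{8N}{j}\qquad\text{for all }j>s .
\end{equation}
If $j\ge4NK^{-1/4}$, let $F$ be the facial set given by (c) among the first $j$ states. Then $|F|P_jU_F\le P$, so $P_j\le\gamma/|F|$. For the remaining $j$, use $NP_j\le\gamma K$ and $\log(8N/j)\ge\frac14\log K$. This proves~\eqref{eq:profile}.

If
\begin{equation}\label{eq:gamma}
\gamma\ge(K\mu)^{-\beta}/(16C_1),
\end{equation}
then~\eqref{eq:elem} gives $R\le\log(K\mu)+2\log(16C_1)$, as required.

Suppose that~\eqref{eq:gamma} fails. Put $u=(K\mu)^\alpha$ and $\lambda=\mu\log K=1+\alpha\log K$. Since $1\le K\mu\le K$, we have $\gamma\le1/4$ and $u\le e^\lambda$. By~\eqref{eq:profile},
\[
NP_j\le\frac{u}{16\lambda}\log\frac{8N}j\qquad(j>s).
\]
An index $j>s$ with $NP_j>u/4$ therefore satisfies $j<8Ne^{-4\lambda}$. The total mass of these indices is at most
\[
\frac u{16\lambda}\int_0^{8e^{-4\lambda}}\log\frac8y\,dy=\frac{u(1+4\lambda)}{2\lambda}e^{-4\lambda}\le\frac52e^{-3}<\frac14 .
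\]
The first $s$ states have mass $\sigma\le1/4$. Thus the set $\{j:NP_j\le u/4\}$ has mass at least~$1/2$.

For $\alpha=0$ this is impossible, because then $u=1$. So~\eqref{eq:gamma} holds for $\alpha=0$, and this is the pointwise assertion of the theorem. For $\alpha>0$ we obtain
\[
\sum_jP_j^\alpha N^{-\beta}\ge\tfrac12(4/u)^\beta\ge u^{-\beta}=(K\mu)^{-\alpha\beta},
\]
which means that $R_\alpha(P,U)\le\log(K\mu)$.
\end{proof}

\subsection{The lower bound}

The lower bound uses a random set of states, in the manner of the $\eps$-net theorem~\cite{HW}. The proof is valid for all $1\le k<N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $R_\alpha\ge0$ and $\mu_\alpha\le2$, we may assume that $N/k$ exceeds a large absolute constant. First let $\alpha>0$. Put
\[
\Lambda=\log\frac{eN}k,\qquad r=\lceil2^{10}k/\mu_\alpha\rceil,\qquad\delta=\frac1{64}\Bigl(\frac rN\Bigr)^\alpha .
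\]
Then $512\le r\le2^{11}k/\mu_\alpha\le2^{11}k\Lambda$. Hence $\log(N/r)\ge\Lambda/2$ and
\[
\log(1/\delta)\ge4+\alpha\Lambda/2\ge\mu_\alpha\Lambda/2 .
\]

Every superlevel set $\{x:Q(x)>\tau\}$, with $Q\in\Ecal$ and $\tau>0$, has the form $\{\log\nu+\vartheta>0\}$ for some $\vartheta\in\Tcal$. After subtracting a small constant, $\log\nu+\vartheta$ has no zeros. The number of these sets is therefore at most the number of regions of an arrangement of $N$ hyperplanes in $\Rb^{k+1}$, which is at most
\[
\sum_{i\le k+1}\binom Ni\le e^{2k\Lambda}.
\]

Let $S\subseteq\Xcal$ be $\delta$-random. Define
\[
a_i=\max\{\min(1,r/i),\,8\delta\},\qquad m(j)=a_1+\dots+a_j .
\]
A fixed set $F$ of size $j$ satisfies $|S\cap F|>m(j)$ with probability at most~$\delta^{r/4}$. For $j\le r$ this is trivial, since $m(j)=j$. For $j>r$, the number $m=m(j)$ is at least each of $r$, $8\delta j$ and $r\log(j/r)$, and Chernoff's bound is $(e\delta j/m)^m$. If $j\le r\delta^{-1/2}$, this is at most $(e\sqrt\delta)^r\le\delta^{r/4}$. Otherwise it is at most $e^{-m}\le\delta^{r/2}$.

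Now $e^{2k\Lambda}\delta^{r/4}<1/2$. Also $\delta N\ge r/64\ge8$, so Chebyshev's inequality gives $|S|\ge\delta N/2$ with probability at least~$1/2$. Fix $S$ of this size such that $|S\cap F|\le m(|F|)$ for all superlevel sets~$F$.

Let $Q\in\Ecal$ have the values $Q_1\ge\dots\ge Q_N$. Integration over superlevel sets and H\"older's inequality give
\[
\sum_{x\in S}Q(x)^\beta\le\sum_ia_iQ_i^\beta\le\Bigl(\sum_ia_i^{1/\alpha}\Bigr)^\alpha
\le\Bigl(\frac r\beta+N(8\delta)^{1/\alpha}\Bigr)^\alpha\le\Bigl(\frac{2r}\beta\Bigr)^\alpha .
\]
By continuity the resulting bound holds on~$\Ebar$. Consequently every $Q\in\Ebar$ satisfies
\[
R_\alpha(U_S,Q)\ge\frac1\beta\log\frac{\beta|S|}{2r}
\ge\log\frac{\mu_\alpha N}{2^{11}k}-\frac1\beta\log\frac{256}\beta .
\]
This proves the claim for $\alpha>0$. There are finitely many sets $S$, so one of them occurs along a sequence $\alpha\downarrow0$. Passing to the limit for each fixed $Q\in\Ebar$ proves the case $\alpha=0$.
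\end{proof}

\subsection{Mixtures}

Exact mixture representations by exponential families were studied by Mont\'ufar~\cite{Montufar}. By counting parameters, at least $N/(k+1)$ components are needed to represent all distributions. For fixed accuracy and large $N/k$, fewer suffice.

\begin{cor}\label{cor:mix}
Let $5\le k<N$ and $m\ge1$. Allow $Q$ to be a mixture of $m$ elements of~$\Ebar$. The infimum of $\sup_P\min_QD(Q\|P)$ over all $k$-dimensional families is
\[
\log\Bigl(1+\frac{N}{mk\log(eN/k)}\Bigr)+O(1).
\]
For the family in Theorem~\ref{thm:main}(i) and $0<\eps\le1/2$, every distribution lies within total variation distance $\eps$ of a mixture with $O\bigl(\frac{N\log(1/\eps)}{k\log(eN/k)}\bigr)$ components.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}(i) there is a fixed $\gamma\in(0,1)$, of order $k\log(eN/k)/N$, such that every $P$ equals $\gamma Q_1+(1-\gamma)P'$ for some $Q_1\in\Ebar$ and some distribution~$P'$. Repeating this $m$ times yields a mixture $Q$ with $(1-(1-\gamma)^m)Q\le P$. Its total variation distance from $P$ is at most $(1-\gamma)^m$. Since $(1-\gamma)^m\le1/(1+m\gamma)$, we also get $D(Q\|P)\le\log(1+1/(m\gamma))$.

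Conversely, a mixture $Q=\sum_i\lambda_iQ_i$ satisfies
\[
\sum_i\lambda_iD(Q_i\|P)=D(Q\|P)+\sum_i\lambda_iD(Q_i\|Q)\le D(Q\|P)+\log m .
\]
The lower bound follows from Theorem~\ref{thm:main}(ii) and the nonnegativity of~$D$.
\end{proof}

\section{Exponential families of dimension at most four}\label{sec:small}

The case $k=4$ uses a theorem of Ziegler~\cite[Theorem~1.1]{Ziegler}. For even $n\ge4$ and $r\ge2$, some polytope combinatorially equivalent to a product of $r$ polygons with $n$ vertices has a projection to $\Rb^4$ that strictly preserves the $1$-skeleton and all polygon faces. In particular, each vertex and each polygon face is the full preimage of a face of the image. Thus there are four functions on $[n]^r$ for which all singletons and all axis-parallel lines are facial.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If a singleton $\{x\}$ is not facial, then the point measure at $x$ shows that $D^0(\Ecal)=\infty$. For $k\le1$ at most two singletons are facial. This proves the first statement.

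Let $k\in\{2,3\}$, and assume that all singletons are facial. The states are then the vertices of a $k$-polytope. Its graph is planar, so it has an independent set $S$ with $|S|\ge N/6$. The only facial subsets of $S$ are singletons. Hence $\min_{Q\in\Ebar}D(Q\|U_S)=\log|S|\ge\log(N/6)$. On the other hand, the family of a convex $N$-gon has all point measures in its closure, so its error is at most $\log N$.

For $k=4$ and an even integer $t$, put $p=t^{-2}$, $n=t^3$ and $d=t^{14000t}$. Choose $t$ maximal with $n^d\le N$. Then $\log t=(1+o(1))\log\log\log N$. Let $m=\lceil2N/(pn^d)\rceil$, and apply Ziegler's theorem with $r=d+m$. Choose $B\subseteq[n]^m$ of size $m$, and let $V=[n]^d\times B$. Then $2N\le p|V|\le3N$, and the lines in the first $d$ directions form an $(n,d)$-system on~$V$.

For large $N$ there is a set $X\subseteq V$ with $|X|\ge N$ that satisfies the conclusion of Proposition~\ref{prop:hyper}. Let $\Xcal$ consist of $N$ of its points, and take the exponential family given by the four functions and the uniform reference measure. All singletons are facial, and every set of at least $3N/t$ states contains a facial set of size~$t$. With $P_j$ and $\gamma$ as in the proof of Theorem~\ref{thm:main}(i), it follows that $P_j\le\gamma$ for all $j$, and $P_j\le\gamma/t$ for $j\ge3N/t$. Summation gives $1\le4\gamma N/t$. By~\eqref{eq:elem}, $D^0_{N,4}\le\log(4N/t)$.
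\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} answers the reverse form of the dimension question in~\cite{Rauh} up to a constant factor. For $N\ge2$ and $D\ge1$, the least dimension that guarantees reverse error at most $D$ is of order $\max\{1,Ne^{-D}/D\}$. For the forward error the factor $1/D$ is absent. The saving comes from faces with many more vertices than their dimension. It is lost gradually as the R\'enyi order grows from $1/\log(eN/k)$ to a constant.

Three questions are not settled here. First, in dimension four the gain $\log N-D^0_{N,4}$ lies between $(1-o(1))\log\log\log N$ and $\log\log N+O(1)$, and its order is undetermined. Second, the constant in Theorem~\ref{thm:main}(ii) grows as $\alpha_0\to1$, although the same formula holds at $\alpha=1$ by~\cite{Rauh}. Third, the construction is random and its constants are large. Applications to inference would require an explicit family and an efficient way of finding~$Q$.

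\end{document}
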